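# A short proof of identifiability under label noise via reciprocal density ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** When training labels are corrupted, the class-conditional distributions are seen only through unknown mixtures, and in general they cannot be recovered. Zhang, Tian and Li (2026) proved that under an exponential tilting model the noisy data determine the confusion matrix, the tilt parameters and the reference distribution. This theorem underlies their method for Neyman–Pearson classification. We give a simpler proof under the same assumptions. If two parameter values fit the same data, the ratio of a class density from one to the reference density of the other is a finite sum of exponentials. By symmetry, so is its reciprocal. Comparing growth at the two ends of a line shows that such a sum has a single term, and the theorem follows in a few lines. The argument also extends to polynomial basis functions.

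## 1 Introduction

### 1.1 Label noise hides the quantities needed for error control

Neyman–Pearson multiclass classification minimizes a weighted risk subject to bounds on the errors of selected classes. The solver of Tian and Feng (2025) takes the class proportions and the posterior class probabilities as input. With noisy labels, each observed class is a mixture of the true classes with unknown weights. Before these inputs can be estimated, one must know that the observed distribution determines them.

### 1.2 Identifiability under structural assumptions

One line of work obtains identifiability from irreducibility of the class distributions (Blanchard et al., 2016; Katz-Samuels et al., 2019). In the multiclass case, this means that no linear combination of them with a negative coefficient is a probability distribution. The condition fails in simple models. For $P_k=N(k,1)$, the arithmetic–geometric mean inequality shows that $P_0-P_1+P_2$ is a probability distribution.

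A second line models the density ratios. Duan et al. (2021) characterize identifiability for binary logistic regression with misclassified outcomes, and they list the multiclass case as open. Chang et al. (2026) treat a binary Box–Cox density ratio model with known contamination rates.

The closest work is Zhang, Tian and Li (2026), henceforth ZTL. Their main theorem (Theorem 3.1, proved in their Appendix C.4) establishes identifiability under exponential tilting, for any number of classes and an unknown confusion matrix. We know of no other proof of it.

### 1.3 Challenges of an unknown reference distribution

If the reference density were known, linear independence of exponentials would settle the question. The difficulty is that *two competing parameter values may have different reference densities*.

ZTL prove a linear independence lemma and then proceed in five steps:

1. They eliminate the ratio of the reference densities by cross-multiplication.
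2. They match coefficients, show by counting that one set of slopes is a translate of the other, and use the fact that a finite set has no translation symmetry.
3. They match coefficients again to obtain a scaled permutation.
4. They show that the scale factors are positive and that the permutation is the identity.
5. They fix the scale by integration.

### 1.4 Our contributions and overview

Our observation is that *the unknown ratio should be expanded twice, once in each parametrization*. This gives two exponential sums whose product is $1$, so each has one term. Applied class by class, the observation proves the full theorem (Theorem 3.1). The one-term lemma is no longer than the linear independence lemma it replaces. The coefficient matching, the counting and translation argument, the scaled permutation and the integration are no longer needed.

The one-term lemma is classical. It is the analytic form of the fact that the real group ring of an ordered abelian group has only trivial units, and comparing extreme terms is the standard way to prove this. See Higman (1940), Gilmer and Heitmann (1979), and, for exponential sums, Everest and van der Poorten (1997). We include a complete proof. From ZTL we keep the matrix that links the two parametrizations, the restriction to a generic line, and the use of a sign pattern to fix the labels. What we add is the reduction of their theorem to this lemma.

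Section 2 sets up the noise model, Section 3 states the results, and Section 4 discusses their scope. The whole proof of the theorem is in Appendices A.1 and A.2.

## 2 Problem setting

Let $X\in\mathcal X\subset\mathbb R^p$ be a feature vector. Its true label $Y$ and its observed label $\widetilde Y$ take each value in $[K]=\{0,\dots,K-1\}$ with positive probability.

**Assumption 2.1 (Instance-independent noise).** Given $Y$, the variables $X$ and $\widetilde Y$ are independent.

Let $P_k$ be the law of $X$ given $Y=k$, and let $\widetilde P_l$ be its law given $\widetilde Y=l$. The confusion matrix $M$ has entries $M_{lk}=\mathbb P(Y=k\mid\widetilde Y=l)$. Conditioning on $Y$ gives

$$
\widetilde P_l=\sum_{k\in[K]}M_{lk}P_k,\qquad l\in[K]. \tag{1}
$$

Write $\mathbf f=(f_0,\dots,f_{K-1})^\top$ for the densities of the $P_k$ with respect to a dominating measure. The vector of observed densities is then $M\mathbf f$, and the problem is to recover both factors from this product.

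## 3 Identification under label noise

### 3.1 Exponential tilting model

For a known basis function $g:\mathcal X\to\mathbb R^d$, the density ratio model is

$$
f_k(x)=f_0(x)\exp\{\gamma_k+\langle\beta_k,g(x)\rangle\},\qquad \gamma_0=0,\quad\beta_0=0. \tag{2}
$$

The parameter is $(M,\boldsymbol\gamma,\boldsymbol\beta,P_0)$, and no form is imposed on $P_0$. As in the proof of ZTL, densities are positive on $\mathcal X$ and are compared at every point of $\mathcal X$. Proposition 3.1 gives the version that allows null sets.

An *exponential sum* is a function $u(z)=\sum_j a_je^{\langle b_j,z\rangle}$ on $\mathbb R^d$, with real coefficients $a_j$ and finitely many distinct vectors $b_j\in\mathbb R^d$.

### 3.2 Identifiability

The idea of the proof can be seen with two classes.

**Example 3.1 (A mixture cannot pose as a class).** Let $K=2$, $g(x)=x$ on $\mathbb R$, and $\beta_1\ne0$. Without (2), the density $h=(1-\epsilon)f_1+\epsilon f_0$, for small $\epsilon>0$, can take the place of $f_1$ (ZTL, Example 2.1). Suppose it could do so within model (2). Then $f_0$ would be a linear combination of tilts of $h$, so

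$$
\frac{f_0(x)}{h(x)}=\frac1{\epsilon+(1-\epsilon)e^{\gamma_1+\beta_1x}}
$$

would be an exponential sum. But this function is bounded and nonconstant, whereas a nonconstant exponential sum is unbounded.

The next three conditions are Assumptions C.1–C.3 of ZTL. We write $\mathbf 1$ for the vector of ones.

**Assumption 3.1 (Distinct slopes).** $\beta_j\ne\beta_k$ whenever $j\ne k$.

**Assumption 3.2 (Richness).** The set $g(\mathcal X)$ has nonempty interior in $\mathbb R^d$.

**Assumption 3.3 (Recoverability).** $M$ is invertible and $M\mathbf 1=\mathbf 1$. Moreover, $(M^{-1})_{kk}>0$ for all $k$, and $(M^{-1})_{jk}\le0$ for all $j\ne k$.

The sign pattern also appears as condition (B1) of Katz-Samuels et al. (2019).

**Theorem 3.1 (Identifiability; ZTL).** *Let $(M,\boldsymbol\gamma,\boldsymbol\beta,P_0)$ and $(M',\boldsymbol\gamma',\boldsymbol\beta',P_0')$ be parameters of model (1)–(2) that satisfy Assumptions 3.1–3.3. If they give the same observed densities, then*

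$$
M=M',\qquad\boldsymbol\gamma=\boldsymbol\gamma',\qquad\boldsymbol\beta=\boldsymbol\beta',\qquad P_0=P_0'.
$$

Appendix A.2 contains the proof. The proportions $\widetilde w_l=\mathbb P(\widetilde Y=l)$ are observable. The theorem therefore also identifies the clean class proportions, the noise transition matrix and the posterior probabilities:

$$
w_k=\sum_l\widetilde w_lM_{lk},\qquad T_{lk}=\frac{\widetilde w_lM_{lk}}{w_k},\qquad \pi_k(x)=\frac{w_kf_k(x)}{\sum_jw_jf_j(x)}.
$$

If the observed laws are only known to agree as measures, richness must refer to the points that carry mass.

**Proposition 3.1 (Equality as measures).** *Replace Assumption 3.2 by the condition that the support of $g(X)$ under $P_0$ has nonempty interior. Then the conclusion of Theorem 3.1 holds whenever $\widetilde P_l=\widetilde P_l'$ as measures for all $l$.*

The proof is in Appendix A.3. This condition follows from Assumption 3.2 when $g$ is continuous and $\mathcal X$ is the support of $P_0$.

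### 3.3 Polynomial basis functions

Assumption 3.2 excludes the basis $g(x)=(x^\top,x^\top x)^\top$, whose image lies in a paraboloid. ZTL use this basis in their simulation with unequal covariances. A small change in the lemma covers it.

**Proposition 3.2 (Polynomial bases).** *Theorem 3.1 remains true if Assumption 3.2 is replaced by the following: $\mathcal X$ has nonempty interior in $\mathbb R^p$, and $1,g_1,\dots,g_d$ are linearly independent polynomials.*

The proof is in Appendix A.4. Neither proposition is used in the proof of the theorem.

## 4 Discussion and concluding remarks

Under exponential tilting, the ratio of any two class densities is again an exponential, so any class can serve as the reference. This is why a density ratio between two competing parametrizations and its reciprocal are both exponential sums. Distinct slopes and richness then rule out mixing, the row sums fix the scale, and the sign pattern fixes the labels.

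We have treated identifiability only. The asymptotic normality and error control results of ZTL are separate statements. Our argument also needs an open set of feature values. It does not address finitely supported features, for which Duan et al. (2021) give sharp conditions when $K=2$.

## References

Blanchard, G., Flaska, M., Handy, G., Pozzi, S., and Scott, C. (2016). Classification with asymmetric label noise: Consistency and maximal denoising. *Electronic Journal of Statistics*, 10. arXiv:1303.1208.

Chang, Y., Liu, S., Tian, Q., and Li, P. (2026). Semiparametric receiver operating characteristic analysis in the presence of an imperfect reference standard via a Box–Cox density ratio model. arXiv:2609.09401.

Duan, R., Ning, Y., Shi, J., Carroll, R. J., Cai, T., and Chen, Y. (2021). On the global identifiability of logistic regression models with misclassified outcomes. arXiv:2103.12846.

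Everest, G. R. and van der Poorten, A. J. (1997). Factorisation in the ring of exponential polynomials. *Proceedings of the American Mathematical Society*, 125(5):1293–1298.

Gilmer, R. and Heitmann, R. C. (1979). The group of units of a commutative semigroup ring. *Pacific Journal of Mathematics*, 85(1).

Higman, G. (1940). The units of group-rings. *Proceedings of the London Mathematical Society (2)*, 46:231–248.

Katz-Samuels, J., Blanchard, G., and Scott, C. (2019). Decontamination of mutual contamination models. *Journal of Machine Learning Research*, 20. arXiv:1710.01167.

Tian, Y. and Feng, Y. (2025). Neyman–Pearson multi-class classification via cost-sensitive learning. *Journal of the American Statistical Association*, 120.

Zhang, Q., Tian, Q., and Li, P. (2026). Neyman-Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623.

## Appendix A: Theoretical proofs

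### A.1 Supporting lemma

**Lemma A.1 (Reciprocal exponential sums).** *Let $u(z)=\sum_ja_je^{\langle b_j,z\rangle}$ and $v(z)=\sum_mc_me^{\langle s_m,z\rangle}$ be exponential sums with $uv=1$ on a nonempty open subset of $\mathbb R^d$. Then exactly one $a_j$ is nonzero.*

*Proof.* By analyticity, $uv=1$ on all of $\mathbb R^d$. Delete the terms with zero coefficient; neither sum becomes empty. Choose $\xi\in\mathbb R^d$, outside finitely many hyperplanes, so that the numbers $\langle b_j,\xi\rangle$ are distinct and the numbers $\langle s_m,\xi\rangle$ are distinct. Let $\lambda_+,\lambda_-$ be the largest and smallest of the former, and $\mu_+,\mu_-$ the largest and smallest of the latter.

At each end of the line $z=t\xi$, a single term dominates each sum. Hence there are constants $C_\pm\neq0$ with

$$
1=u(t\xi)\,v(t\xi)\sim C_\pm\,e^{(\lambda_\pm+\mu_\pm)t}\qquad\text{as }t\to\pm\infty.
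$$

Both exponents must vanish, so $\lambda_+=-\mu_+\le-\mu_-=\lambda_-$. Thus $u$ has only one term. ∎

### A.2 Proof of identifiability

*Proof of Theorem 3.1.* Put $A=M^{-1}M'$. Since $M\mathbf f=M'\mathbf f'$ and $M\mathbf 1=M'\mathbf 1$, we have

$$
\mathbf f=A\mathbf f',\qquad\mathbf f'=A^{-1}\mathbf f,\qquad A\mathbf 1=\mathbf 1. \tag{3}
$$

**Step 1: Expanding a ratio and its reciprocal.** Fix $k\in[K]$. For $x\in\mathcal X$ and $z=g(x)$, equations (2) and (3) give

$$
\frac{f_k(x)}{f_0'(x)}=\sum_{j}A_{kj}\,e^{\gamma_j'+\langle\beta_j',z\rangle}=:u(z),
\qquad
\frac{f_0'(x)}{f_k(x)}=\sum_{m}(A^{-1})_{0m}\,e^{\gamma_m-\gamma_k+\langle\beta_m-\beta_k,z\rangle}=:v(z).
$$

By Assumption 3.1, the exponent vectors within each sum are distinct. Also $uv=1$ on $g(\mathcal X)$, which has nonempty interior by Assumption 3.2. By Lemma A.1, row $k$ of $A$ has exactly one nonzero entry $A_{kj}$. This entry is $1$ because $A\mathbf 1=\mathbf 1$.

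**Step 2: Reading off the parameters.** The $(k,k)$ entry of the identity $A(M')^{-1}=M^{-1}$ now reads

$$
\big((M')^{-1}\big)_{jk}=(M^{-1})_{kk}>0,
$$

so $j=k$ by Assumption 3.3. As $k$ was arbitrary, $A=I$. Hence $M=M'$ and $\mathbf f=\mathbf f'$, and in particular $P_0=P_0'$. Taking logarithms in $f_k/f_0=f_k'/f_0'$ gives

$$
\gamma_k+\langle\beta_k,z\rangle=\gamma_k'+\langle\beta_k',z\rangle \tag{4}
$$

for all $z\in g(\mathcal X)$. Affine functions that agree on a nonempty open set are equal, so $\gamma_k=\gamma_k'$ and $\beta_k=\beta_k'$. ∎

### A.3 Proof of Proposition 3.1

Take densities $f_0,f_0'$ with respect to $P_0+P_0'$, and define the other densities by (2). For $P_0$-almost every $x$, the identities (3) hold and $f_0(x)>0$. At such points $f_0'(x)>0$ as well, since otherwise $\mathbf f(x)=A\mathbf f'(x)=0$.

The computation in Step 1 therefore shows that $g(X)$ lies in the closed set $\{uv=1\}$ with $P_0$-probability one. This set thus contains the support of $g(X)$, which has nonempty interior, and Lemma A.1 applies. The same closed-set argument shows that (4) holds on the support. The rest of the proof is unchanged. ∎

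### A.4 Proof of Proposition 3.2

Assumption 3.2 was used twice: to apply Lemma A.1, and to conclude from (4). With $z=g(x)$, equation (4) is now a polynomial identity in $x$, and linear independence of $1,g_1,\dots,g_d$ gives the same conclusion.

It remains to prove Lemma A.1 under the hypothesis that $u(g(x))\,v(g(x))=1$ on $\mathcal X$. By analyticity, this identity holds on $\mathbb R^p$. Delete the terms with zero coefficient. By linear independence, the polynomials $\langle b_j,g(x)-g(0)\rangle$ are distinct, and so are the polynomials $\langle s_m,g(x)-g(0)\rangle$. Choose $\xi\in\mathbb R^p$ at which the members of each family take distinct values. On the line $x=t\xi$ we obtain

$$
\Big(\sum_j\bar a_je^{q_j(t)}\Big)\Big(\sum_m\bar c_me^{r_m(t)}\Big)-1=0. \tag{5}
$$

Here all coefficients are nonzero, and the exponents within each sum are distinct polynomials that vanish at $0$.

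Order the polynomials that vanish at $0$ by setting $q\succ r$ if $q(t)-r(t)\to+\infty$ as $t\to+\infty$. This is a total order, and it is preserved by addition. Expand the product in (5) and collect equal exponents. The largest and the smallest exponent each arise from exactly one pair $(j,m)$, so both have nonzero coefficients.

If $u$ had more than one term, these two exponents would differ, and at least one term would survive the subtraction of $1=e^0$. The left side of (5) would then be asymptotic, as $t\to+\infty$, to its surviving term with the largest exponent. It would be nonzero for large $t$, a contradiction. ∎
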